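# Divergence of the Polak–Ribière–Polyak method and related conjugate gradient methods in stochastic approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** With exact gradients, the Polak–Ribière–Polyak (PRP) method converges for small constant stepsizes, which suggests using it in stochastic approximation. We analyse this use in dimension at least two, with one fresh unbiased gradient sample per iteration and predetermined nonincreasing stepsizes. Suppose that the sample has a positive continuous density with a locally dominated second moment, as it does under nondegenerate Gaussian noise. Then, for every continuously differentiable objective function and all stepsizes $\eta k^{-\gamma}$ with $\eta>0$ and $0\le\gamma<1$, the PRP and PRP+ iterates are almost surely unbounded. For any nonsummable stepsizes, they almost surely do not converge to a stationary point. For finite sums and the stepsizes $\eta k^{-\gamma}$ above, they almost surely do not converge to a given stationary point at which no component gradient vanishes. Finally, consider any continuous formula in the last two gradients that is invariant under scalings and orthogonal maps and has modulus less than one at equal gradients. Unless it is constant on orthogonal pairs, it fails in the same way on a least-squares problem with at most four terms.

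**Keywords:** stochastic approximation; conjugate gradient method; Polak–Ribière–Polyak method; predetermined stepsizes; heavy tails; divergence

**AMS Classifications:** 62L20; 65K05; 90C15; 90C30

## 1. Introduction

This paper concerns the problem
$$\min f(x),\qquad x\in\mathbb R^n,\quad n\ge2, \tag{1}$$
where $f$ is continuously differentiable and its gradient can be observed only with noise. At the iterate $x_k$ we receive a random vector $G_k$ whose conditional mean is $\nabla f(x_k)$.

The classical method of Robbins and Monro [20] sets $x_{k+1}=x_k-\alpha_kG_k$. Under standard assumptions it converges almost surely if $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$ [13]. The usual stepsizes are $\alpha_k=\eta k^{-\gamma}$ with $1/2<\gamma\le1$, and one takes $\gamma<1$ when the iterates are to be averaged [18].

The corresponding conjugate gradient methods are
$$x_{k+1}=x_k+\alpha_kd_k, \tag{2}$$
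$$d_1=-G_1,\qquad d_k=-G_k+\beta_kd_{k-1}\quad(k\ge2). \tag{3}$$
Our main interest is in the Polak–Ribière–Polyak (PRP) formula [16,17] and its nonnegative version [4],
$$\beta_k^{\rm PRP}=\frac{G_k^{\rm T}(G_k-G_{k-1})}{\|G_{k-1}\|^2},\qquad \beta_k^{\rm PRP+}=\max\{\beta_k^{\rm PRP},0\}. \tag{4}$$
Throughout the paper, $x_1$ is arbitrary and *the stepsizes are deterministic, positive and nonincreasing*.

With exact gradients and exact line searches, the PRP method can cycle on specially constructed functions [19]. Convergence is recovered by passing to PRP+ [4] or by changing the line search [6]. Dai [2] showed that no line search is needed. If $f$ is bounded below and has an $L$-Lipschitz gradient, any constant stepsize in $(0,1/(4L)]$ drives the gradients to zero. He sketched an extension to nonsummable stepsizes, suggested that these results open the way to conjugate gradient methods in stochastic approximation, and asked whether more efficient algorithms could be obtained.

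Stochastic conjugate gradient methods have since been used in machine learning [1,11,14,23], although their sensitivity to noise has long been observed [21]. The available analyses restrict the parameter $\beta_k$. Jin et al. [11] use variance reduction and a line search, and assume that $\beta_k$ stays below a constant less than one. Naganuma and Iiduka [14] assume that $0\le\beta_k\le1/2$ and that the iterates are bounded. As far as we know, the convergence of the method (2)–(4) itself has remained undecided.

We show that it fails, and that the failure needs no special objective function. Most of our results use the condition
$$\sum_{k\ge1}\alpha_k^{\,r}=\infty\quad\text{for some }r>1, \tag{5}$$
which holds for $\alpha_k=\eta k^{-\gamma}$ with $0\le\gamma<1$, however small $\eta$ is.

In Section 2 the noise has a positive density (Assumption 2.1). Under (5), the PRP and PRP+ iterates are almost surely unbounded for every $f$. With a small constant stepsize $\eta$, they leave any fixed ball within $\eta^{-1-o(1)}$ iterations, in every dimension. If only $\sum\alpha_k=\infty$, they still almost surely do not converge to a stationary point.

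In Section 3 we treat finite sums. Under (5), the two methods fail at every stationary point at which no component gradient vanishes. We then prove that damping, clipping and the standard hybrids do not repair them, as part of a theorem on general formulae in two gradients. Section 4 gives an example that can be computed by hand, and Section 5 discusses the scope of the results.

When $x_k$ is held fixed, (3) is a linear recursion with random coefficients. Kesten [12] and Goldie [5] showed that such recursions have heavy tails, and their theory has been applied to the stochastic gradient method in [7,9]. There the tails become lighter as the stepsize decreases. It is also known that rare large shocks built into the noise can defeat slowly decreasing stepsizes [15].

The new ingredient here is an identity for the PRP recursion (Lemma 2.2). It shows that unbiasedness alone prevents the recursion from being stable in mean at a stationary point, whatever the stepsize and however small the noise. Wherever the recursion is stable in mean, the same identity makes $f$ decrease at a rate bounded away from zero, which cannot continue in a bounded set.

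## 2. Divergence of the PRP method under noise with a density

Let $\mathcal F_k$ be the $\sigma$-field generated by the first $k$ samples, so that $x_{k+1}$ is $\mathcal F_k$-measurable.

**Assumption 2.1** *Given $\mathcal F_{k-1}$, the vector $G_k$ has the density $q(\cdot,x_k)$. The function $q$ is positive and continuous on $\mathbb R^n\times\mathbb R^n$, and*
$$\int z\,q(z,x)\,dz=\nabla f(x),\qquad \int(1+\|z\|)^2\max_{\|x\|\le R}q(z,x)\,dz<\infty\quad\text{for all }R.$$

The assumption holds for Gaussian noise whose covariance is positive definite and continuous in $x$. It is in force throughout this section. We fix $R\ge1$ and write $\mathcal B=\{x:\|x\|\le R\}$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n$, $q$ and $R$.

Let $\varphi(t)=t$ for PRP and $\varphi(t)=\max\{t,0\}$ for PRP+. Put $p_k=d_k/\|G_k\|^2$ and $u_k=G_k/\|G_k\|^2$. Then (3) and (4) become
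$$p_k=a_kp_{k-1}-u_k,\qquad a_k=\varphi(1-G_{k-1}^{\rm T}u_k). \tag{6}$$
We measure the state by $V_k=1+\|p_k\|(1+\|G_k\|)$. From (6),
$$|a_k|\le(1+\|G_{k-1}\|)(1+\|u_k\|),\qquad 1+\|p_k\|\le(1+\|u_k\|)V_{k-1}. \tag{7}$$
Hence, with $w(z)=(1+1/\|z\|)^{3/2}(1+\|z\|)^2$ and $0<s\le3/2$,
$$(V_k/V_{k-1})^s\le w(G_k),\qquad \|d_k\|\le w(G_k)V_{k-1},\qquad \|d_k\|\le\|G_k\|V_k. \tag{8}$$
Since $n\ge2$, the function $w(z)\max_{x\in\mathcal B}q(z,x)$ is integrable. This justifies each use of dominated convergence below.

We first study the *frozen process* at a point $x\in\mathcal B$, with expectation $E_x$. In this process, $G_1,G_2,\dots$ are independent with density $q(\cdot,x)$, the vectors $p_k$ follow (6) from an arbitrary pair $(p_0,G_0)$, and $d_k=\|G_k\|^2p_k$. All estimates will be uniform in $x$ and $(p_0,G_0)$. For $1\le j\le l$, define
$$\Pi_{j,l}=a_{j+1}\cdots a_l,\qquad A_{j,l}=(1+\|u_j\|)\,|\Pi_{j,l}|\,(1+\|G_l\|),\qquad b_l(x)=E_xA_{1,l},$$
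where $\Pi_{l,l}=1$. The first two quantities depend only on $G_j,\dots,G_l$. The function $b_l$ is continuous, and (7) gives $b_{j+l}\le b_jb_l$. Unrolling (6) yields
$$p_l=\Pi_{1,l}\,p_1-\sum_{j=2}^l\Pi_{j,l}\,u_j. \tag{9}$$

**Lemma 2.2** *Let $g=\nabla f(x)$ and $l\ge2$. Then*
$$E_xV_l\le b_l(x)V_0+1+\sum_{j=1}^{l-1}b_j(x), \tag{10}$$
$$E_x[g^{\rm T}d_l]\le-E_x\|G_1\|^2+C\,b_{l-1}(x)V_0. \tag{11}$$

*Proof* By (7) and (9), $V_l\le1+V_0A_{1,l}+\sum_{j=2}^lA_{j,l}$, which gives (10).

Combining (9) with the telescoping identity $1=\Pi_{1,l}+\sum_{j=2}^l\Pi_{j,l}(1-a_j)$, we obtain
$$g^{\rm T}d_l+\|G_l\|^2=\|G_l\|^2\Pi_{1,l}(1+g^{\rm T}p_1)+\sum_{j=2}^l\|G_l\|^2\Pi_{j,l}\,(1-a_j-g^{\rm T}u_j). \tag{12}$$
For PRP, the last factor equals $(G_{j-1}-g)^{\rm T}u_j$. The vector $G_{j-1}$ has mean $g$ and is independent of $G_j,\dots,G_l$, so each term of the sum has mean zero. For PRP+, the factor is at most $(G_{j-1}-g)^{\rm T}u_j$ and $\Pi_{j,l}\ge0$, so each term has nonpositive mean.

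By (7), the first term on the right of (12) is at most $CV_0A_{1,l-1}w(G_l)$ in modulus. Taking expectations gives (11). ∎

For the Robbins–Monro method, the left side of (11) would be $-\|g\|^2$. For PRP, the leading term contains the variance of the noise as well. At a stationary point the left side vanishes, so $b_l(x)$ cannot tend to zero there. The next two lemmas show that $V_l$ grows whenever $b_l(x)$ fails to decay.

**Lemma 2.3** *Suppose that $G_i$, $i=1,2,3$, has the conditional density $q(\cdot,y_i)$, where $y_i\in\mathcal B$ may depend on the earlier samples. For any $t\ge1$ and any unit vector $e$, the event*
$$\|p_3\|\ge tV_0,\qquad 1\le\|G_3\|\le2,\qquad e^{\rm T}G_3\le-\tfrac12 \tag{13}$$
*has probability at least $c\,t^{-n}$.*

*Proof* Choose $\theta>0$ so small that the directions within the angle $\theta$ of a line have at most half the measure of a spherical cap of radius $\pi/3$. Call $G_j$ *favourable* if
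$$G_{j-1}^{\rm T}G_j\le-\tfrac12\|G_{j-1}\|\|G_j\|,\qquad |p_{j-1}^{\rm T}G_j|\le\cos\theta\,\|p_{j-1}\|\|G_j\|.$$
The favourable directions have measure at least $c$. For a favourable $G_j$,
$$a_j\ge1+\frac{\|G_{j-1}\|}{2\|G_j\|},\qquad \|p_j\|\ge\sin\theta\,\max\{a_j\|p_{j-1}\|,\|u_j\|\}.$$

Let $0<\epsilon\le1/2$. If $G_1$ is favourable and $1\le\|G_1\|\le2$, then $\|p_1\|\ge cV_0$. If also $G_2$ is favourable and $\|G_2\|\le\epsilon$, then $\|p_2\|\ge cV_0/\epsilon$. If moreover $G_3$ satisfies the last two conditions of (13), then $a_3\ge1/2$ and $\|p_3\|\ge\|p_2\|/2-1$.

Since $q$ is bounded below on compact sets, these three events occur together with probability at least $c\epsilon^n$. It remains to take $\epsilon$ to be a small multiple of $1/t$. ∎

**Lemma 2.4** *The following statements hold for all $m\ge1$, with constants independent of $m$.*

(i) *If $1\le s\le3/2$, then $E_x(V_{m+3}/V_0)^s\ge c\,E_xA_{1,m}^s$.*

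(ii) *If $1<s\le3/2$, there is $\vartheta=\vartheta(s)>1$ such that $E_xA_{1,m}^s\ge\vartheta^{\lfloor(m-1)/3\rfloor}b_m(x)^s$.*

(iii) *There is $\vartheta_0>1$ such that $b_m(x)\ge\vartheta_0^{\lfloor(m-1)/2\rfloor}$ at every stationary point $x\in\mathcal B$.*

*Proof* (i) Condition on $G_4,\dots,G_{m+3}$. Then $p_{m+3}=\Pi_{4,m+3}a_4p_3+v$ with a fixed vector $v$. Put $\Delta=|\Pi_{4,m+3}|(1+\|u_4\|)V_0$ and consider two events, each of probability at least $c$.

The first is that $1\le\|G_i\|\le2$ for $i=1,2,3$. On it, (7) gives $V_3\le6^3V_0$ and $\|\Pi_{4,m+3}a_4p_3\|\le216\Delta$. The second is (13) with $e=u_4/\|u_4\|$ and $t=436$. On it, $a_4\ge(1+\|u_4\|)/2$ and $\|\Pi_{4,m+3}a_4p_3\|\ge218\Delta$.

Thus $\|p_{m+3}\|\ge\Delta$ on the first event if $\|v\|\ge217\Delta$, and on the second event otherwise. Hence $V_{m+3}\ge V_0A_{4,m+3}$ with conditional probability at least $c$. This proves (i).

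(ii) For unit vectors $(t,v)$ and $(t',v')$ in $[0,\infty)\times\mathbb R^n$, let
$$X=|\varphi(t-v^{\rm T}u_2)\,a_3\,\varphi(t'-v'^{\rm T}G_3)|.$$
This is a continuous function of the nonzero vectors $G_2,G_3$, and it vanishes when $G_2=G_3$. It is positive when $\|G_2\|<\|G_3\|$ and these vectors point along $-v$ and $-v'$ (in any direction if $v$ or $v'$ is zero). So $X$ is not almost surely constant, and $E_xX^s/(E_xX)^s>1$. Both $X$ and $X^s$ are at most $w(G_2)w(G_3)$, so this ratio is continuous in $(t,v,t',v',x)$. By compactness it is at least some $\vartheta>1$.

Given $G_1$ and $G_4$, the product $|a_2a_3a_4|$ is a constant multiple of such an $X$. Now condition on all samples except the pairs $(G_{3i-1},G_{3i})$ with $1\le i\le\lfloor(m-1)/3\rfloor$. Then $A_{1,m}$ is a constant times a product of independent variables of this type. Apply the bound to each factor, and then apply Jensen's inequality to the outer expectation.

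(iii) At a stationary point, $1-G_1^{\rm T}u_2$ has conditional mean one given $G_2$, and it is negative with positive conditional probability. Therefore $\psi(G_2):=E_x[\,|a_2|\mid G_2]>1$.

Let $Y=|\varphi(t-v^{\rm T}G_2)|$ with $(t,v)$ as above. The ratio $E_x[\psi(G_2)Y]/E_xY$ exceeds one and is continuous in $(t,v,x)$. The stationary points in $\mathcal B$ form a compact set, so the ratio is at least some $\vartheta_0>1$. It follows that
$$E_x[\,|a_2a_3|\mid G_3]\ge\vartheta_0\psi(G_3)\ge\vartheta_0.$$
Hence $E_x|\Pi_{1,m}|\ge\vartheta_0E_x|\Pi_{3,m}|$ for $m\ge3$. Since $E_x|\Pi_{1,m}|\ge1$ for $m=1,2$, induction gives (iii). ∎

We now return to the true iteration. We say that a set $D$ has *escape exponent* $r$ if, for all sufficiently small $\eta$ and every $K$,
$$P\big(x_k\in D\text{ for all }K\le k\le K+\eta^{-r}\ \big|\ \mathcal F_K\big)\le\tfrac12 \tag{14}$$
whenever the stepsizes with indices in this range lie in $[\eta/4,\eta]$.

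**Lemma 2.5** *Suppose that $D$ has escape exponent $r\ge1/2$, that $\alpha_k\to0$, and that $\sum\alpha_k^{r'}=\infty$ for some $r'>r$. Then, almost surely, $x_k\notin D$ for infinitely many $k$.*

*Proof* Take $\gamma\in(1/r',1/r)$. The sequence $k^\gamma\alpha_k$ is unbounded, and by monotonicity it is unbounded along the powers of two. So infinitely many powers of two $K$ satisfy
$$(2K)^\gamma\alpha_{2K}\ge\max\{1,K^\gamma\alpha_K\}.$$
For such $K$, put $\eta=\alpha_K$. Since $\gamma<2$, we have $\alpha_{2K}\ge\eta/4$. Also $\eta^{-r}\le(2K)^{\gamma r}\le K$ when $K$ is large. Thus (14) applies to infinitely many nonoverlapping blocks of iterations, which proves the lemma. ∎

The next lemma is the main step. Its proof compares the true and frozen processes over short windows, as in the averaging method [13]. The usual a priori moment bound on $d_k$ is not available and has to be replaced by a stopping argument.

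**Lemma 2.6** (i) *The ball $\mathcal B$ has escape exponent $r$ for every $r>1$.*

(ii) *There are $\epsilon_0>0$ and $r_0\in(1/2,1)$ such that $D_0=\{x\in\mathcal B:\|\nabla f(x)\|\le\epsilon_0\}$ has escape exponent $r_0$.*

*Proof* *Step 1: the unstable set.* In case (i), fix $1<s<\min\{r,3/2\}$. By Lemma 2.4(i) and (ii), we can choose $m\ge2$ such that $E_x(V_{m+3}/V_0)^s\ge5$ on
$$U=\{x\in\mathcal B:b_m(x)>1/2\}.$$

In case (ii), let $c$ be the constant of Lemma 2.4(i). By Lemma 2.4(iii), we can choose $m$ so that the compact set $\{x\in\mathcal B:c\,b_m(x)\le5\}$ contains no stationary point. Choose $\epsilon_0$ so that this set misses $D_0$, and put $U=D_0$. Then $E_x(V_{m+3}/V_0)\ge5$ on $U$.

Write $m'=m+3$. Let $Q=V_{m'}/V_0$ if $w(G_i)\le\Gamma$ for all $1\le i\le m'$, and let $Q=0$ otherwise. By (8), $Q\le\Gamma^{m'}$. Again by (8), a large fixed $\Gamma$ gives $E_xQ^s\ge4$ on $U$ in case (i), and $E_xQ\ge4$ on $U$ in case (ii). In case (ii) we now fix $s\in(1/2,1)$ close enough to one, using the bound on $Q$. Then in both cases
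$$E_xQ^s\ge3\quad\text{for all }x\in U\text{ and all }(p_0,G_0). \tag{15}$$
From here on, constants may depend on $s$, $m$ and $\Gamma$. The symbol $o(\cdot)$ refers to $\eta\to0$, uniformly in the history and the stepsizes.

*Step 2: the stopped process.* Condition on $\mathcal F_K$ and shift the indices so that $K=0$. We may assume that $x_0\in\mathcal B$ and that $\alpha_k\in[\eta/4,\eta]$ for all $k\ge0$. Put
$$\delta=(\log\eta)^{-2},\qquad H=\delta/\eta,\qquad N=\lceil\eta^{-s}\rceil.$$
Then $\delta\log H=o(1)$ and, since $s>1/2$, $H^s\log H=o(N)$.

Let $\tau$ be the first $k\ge0$ with $V_k\ge H$ or $x_k+\alpha_kd_k\notin\mathcal B$. In Steps 2–5 we set $x_k=x_\tau$ for $k\ge\tau$, while $G_k$, $p_k$ and $d_k$ continue to be generated. This does not change $\tau$. All iterates now lie in $\mathcal B$, and $\|x_{k+1}-x_k\|\le\delta\|G_k\|$ by (8).

Fix $l$, and let $F$ be any function with $|F(z_1,\dots,z_l)|\le\prod_iw(z_i)$. If $x\in\mathcal B$ and $\|x-x_{k+1}\|\le\delta'=o(1)$, then
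$$E[F(G_{k+1},\dots,G_{k+l})\mid\mathcal F_k]=E_xF(G_1,\dots,G_l)+o(1), \tag{16}$$
uniformly in $F$. Indeed, the conditional density of these samples is $\prod_iq(z_i,x_{k+i})$. The error is therefore at most
$$\int\prod_iw(z_i)\ \sup\Big|\prod_iq(z_i,y_i)-\prod_iq(z_i,y)\Big|\,dz,$$
where the supremum is over $y,y_i\in\mathcal B$ with $\|y_i-y\|\le\delta'+\delta\sum_j\|z_j\|$. This integral tends to zero by dominated convergence.

*Step 3: little time is spent in $U$.* Let $I_k$ be the indicator of $\{k<\tau\}$, and let $J_k$ be the indicator of $\{k<\tau,\ x_{k+1}\in U\}$. We claim that
$$\sum_{k\ge0}E[J_kV_k^s]\le CH^s\log H=o(N). \tag{17}$$

Fix $k$ and suppose that $J_k=1$. Let $Q_j$ be the variable $Q$ formed from the $j$th block of $m'$ iterations after $k$. Put $Z_j=V_kQ_1\cdots Q_j$, so that $Z_j$ is either $0$ or $V_{k+jm'}$. Let $j_0=\lceil\log_2(2H^s)\rceil$.

If $j\le j_0$ and $Z_j>0$, all samples in the first $j$ blocks have norm at most $\Gamma$. Hence
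$$\|x_{k+jm'+1}-x_{k+1}\|\le\delta\Gamma m'j_0=o(1).$$
By (15) and (16), $E[Q_{j+1}^s\mid\mathcal F_{k+jm'}]\ge2$ on this event. Thus $2^{-j}Z_j^s$, $0\le j\le j_0$, is a submartingale.

Stop it when $Z_j$ first reaches $H$. At that time $Z_j\le\Gamma^{m'}H$ and $\tau\le k+jm'$. Optional stopping gives
$$V_k^s\le\tfrac12+(\Gamma^{m'}H)^sP(\tau\le k+m'j_0\mid\mathcal F_k).$$
Since $V_k\ge1$, we obtain $E[J_kV_k^s]\le CH^sP(k<\tau\le k+m'j_0)$. These probabilities sum over $k$ to at most $m'j_0$, which proves (17).

In case (ii), (17) already shows that the event $\{\tau\ge N,\ x_1,\dots,x_N\in D_0\}$ has probability $o(1)$. The next two steps concern case (i), where $s>1$.

*Step 4: a mean bound.* Outside $U$, submultiplicativity gives $b_j(x)\le C2^{-j/m}$. If $x_{k+1}\notin U$, then (10) and (16), applied to $V_{k+m}/V_k$, give
$$E[V_{k+m}\mid\mathcal F_k]\le\tfrac34V_k+C.$$
If $x_{k+1}\in U$, this expectation is at most $CV_k$ by (8). Put $S=\sum_{k<N}E[I_kV_k]$. Using $I_{k+m}\le I_k$ and (17), we get $S\le mH+\frac34S+CN+o(N)$. Hence
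$$S\le C_1N \tag{18}$$
for some constant $C_1$ and all small $\eta$.

*Step 5: the decrease of $f$.* Let $\sigma^2=\min_{x\in\mathcal B}E_x\|G_1\|^2>0$ and take any $\epsilon>0$. Choose $l$ so that the last term of (11) is at most $\epsilon V_0$ outside $U$. Write $g=\nabla f(x_{k+1})$, $d=d_{k+l}$ and $W=\prod_{i=1}^lw(G_{k+i})$, so that $\|d\|\le V_kW$. By the mean value theorem,
$$\frac{f(x_{k+l+1})-f(x_{k+l})}{\alpha_{k+l}}=I_k\,g^{\rm T}d+I_{k+l}(\tilde g-g)^{\rm T}d-(I_k-I_{k+l})\,g^{\rm T}d.$$
Here $\tilde g$ is the gradient at a point of $\mathcal B$ within $\delta\sum_{i=1}^l\|G_{k+i}\|$ of $x_{k+1}$. For small $\eta$, the conditional expectations of the three terms given $\mathcal F_k$ are bounded as follows.

- By (11) and (16), the first is at most $-\sigma^2I_k+2\epsilon I_kV_k+C_\epsilon J_kV_k$.
- By the uniform continuity of $\nabla f$ on $\mathcal B$ and dominated convergence, the second is at most $\epsilon I_kV_k$.
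- For the third, split according to whether $W$ exceeds a large constant, and use $I_kV_k\le H$. This gives the bound $\epsilon I_kV_k+C_\epsilon H\,E[I_k-I_{k+l}\mid\mathcal F_k]$.

Multiply by $\alpha_{k+l}$, take expectations and sum over $0\le k<N$. Since $\sum_k(I_k-I_{k+l})\le l$, relations (17) and (18) give
$$-2\max_{\mathcal B}|f|\le\eta N\Big(-\frac{\sigma^2}{4}P(\tau\ge N)+4C_1\epsilon+o(1)\Big).$$
Now $\eta N\to\infty$, and $C_1$ does not depend on $\epsilon$. Therefore $P(\tau\ge N)=o(1)$.

*Step 6: escape.* Let $D=\mathcal B$ in case (i) and $D=D_0$ in case (ii). We have shown that, with probability $1-o(1)$, the true iteration either leaves $D$ by time $N$ or has $V_\tau\ge H$ with $\tau<N$.

In the second event, apply Lemma 2.3 at time $\tau$ with $t=9R/\delta$. For this purpose the density may be replaced by $q(\cdot,0)$ after an exit from $\mathcal B$. With conditional probability at least $c\delta^n$, either one of $x_{\tau+1},x_{\tau+2},x_{\tau+3}$ lies outside $\mathcal B$, or
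$$\|x_{\tau+4}-x_{\tau+3}\|\ge\tfrac14\eta\,tH>2R.$$
So, whatever the history, $D$ is left within $N+3$ iterations with probability at least $c\delta^n$.

For any $r>s$, this trial can be repeated $\lfloor\eta^{-r}/(N+3)\rfloor$ times within $\eta^{-r}$ iterations. That number grows faster than $\delta^{-n}$, so (14) holds. In case (ii), take any $r_0\in(s,1)$. ∎

We can now state the main result.

**Theorem 2.7** *Suppose that Assumption 2.1 holds. Consider the PRP or PRP+ method (2)–(4) with deterministic nonincreasing stepsizes.*

(i) *If (5) holds, then $\sup_k\|x_k\|=\infty$ almost surely.*

(ii) *Let $\alpha_k\equiv\eta$. For every $R$ and every $r>1$, the probability that $\|x_k\|\le R$ for all $k\le\eta^{-r}$ tends to zero as $\eta\to0$.*

(iii) *For every $R$ there is $\epsilon_0>0$, independent of $x_1$ and of the stepsizes, with the following property. If $\sum\alpha_k=\infty$, then almost surely there are infinitely many $k$ with $\|x_k\|>R$ or $\|\nabla f(x_k)\|>\epsilon_0$. In particular, the probability that $\{x_k\}$ converges to a stationary point is zero.*

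*Proof* If $\alpha_k\to0$, parts (i) and (iii) follow from Lemmas 2.5 and 2.6, applied to every integer $R\ge1$.

If $\alpha_k\ge\underline\alpha>0$, use Lemma 2.3 as in Step 6, with $t=1+2R/\underline\alpha$. It shows that $\mathcal B$ is left within any four iterations with conditional probability bounded away from zero. This again gives (i) and (iii).

For (ii), take an escape exponent $r''\in(1,r)$ and apply (14) to successive blocks of length $\lceil\eta^{-r''}\rceil$. ∎

If $f$ is strongly convex, part (iii) gives a positive lower bound on $\limsup_k\|\nabla f(x_k)\|$ that holds for all nonsummable nonincreasing stepsizes.

For comparison, we treat the Hestenes–Stiefel [8] and Dai–Yuan [3] formulae,
$$\beta_k^{\rm HS}=\frac{G_k^{\rm T}y_{k-1}}{d_{k-1}^{\rm T}y_{k-1}},\qquad \beta_k^{\rm DY}=\frac{\|G_k\|^2}{d_{k-1}^{\rm T}y_{k-1}},\qquad y_{k-1}=G_k-G_{k-1}.$$
They fail for a simpler reason: their denominator vanishes on a hyperplane.

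**Proposition 2.8** *Suppose that Assumption 2.1 holds and that the stepsizes are nonincreasing with $\sum\alpha_k=\infty$. Then the HS and DY iterates are almost surely unbounded.*

*Proof* By induction, almost surely $G_k$ is not parallel to $d_{k-1}$, so $d_k\ne0$ and both methods are well defined.

Let $t\ge1$. Given $\mathcal F_{k-2}$, with probability at least $c/t$, either one of $x_{k-1},x_k$ lies outside $\mathcal B$, or
$$\|G_{k-1}\|\le1,\qquad 2\le\|G_k\|\le3,\qquad |d_{k-1}^{\rm T}y_{k-1}|\le\|d_{k-1}\|/t.$$
In the second event both numerators are at least $2$, so $\|d_k\|\ge2t-3$. With $t=2+R/\alpha_k$, one of $x_{k-1},x_k,x_{k+1}$ must then lie outside $\mathcal B$. The bounds $c/t$ have an infinite sum over even $k$, and the conditional Borel–Cantelli lemma completes the proof. ∎

## 3. Failure of PRP and of general formulae on finite sums

Assumption 2.1 allows very small and very large samples. We now show that nonconvergence does not depend on them. We also allow a general formula $\beta_k=\beta(G_k,G_{k-1})$, with the convention that $\beta_k=0$ if either sample is zero.

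**Assumption 3.1** (1) *We have $f=\sum_{i=1}^M\nu_if_i$, where the $f_i$ are continuously differentiable, $\nu_i>0$ and $\sum\nu_i=1$. The sample is $G_k=\nabla f_{i_k}(x_k)$, where the indices $i_k$ are independent with law $\nu$. The point $x^*$ is stationary, and $z_i:=\nabla f_i(x^*)\ne0$ for all $i$.*

(2) *The function $\beta$ is continuous on pairs of nonzero vectors, and $|\beta(z,z)|<1$ for all $z\neq0$.*

The PRP formula has $\beta(z,z)=0$. This is the automatic restart property on which the deterministic theory in [2,4] rests.

Put $\beta_{ij}=\beta(z_j,z_i)$. At $x^*$, drawing the index $j$ after the index $i$ applies the *limit recursion* $d\mapsto\beta_{ij}d-z_j$. Let $D$ be a small closed ball centred at $x^*$. If $x_{k-1},x_k\in D$ and $(i_{k-1},i_k)=(i,j)$, then
$$\|d_k-(\beta_{ij}d_{k-1}-z_j)\|\le\omega(1+\|d_{k-1}\|), \tag{19}$$
where $\omega$ tends to zero with the radius of $D$.

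Let $T_s$ be the matrix with entries $\nu_j|\beta_{ij}|^s$, and let $\rho(s)$ be its spectral radius. We say that the method *fails at $x^*$* if there is a ball $D$ centred at $x^*$ such that, almost surely, $x_k\notin D$ for infinitely many $k$. In the results below, the ball depends on the stepsizes only through the exponent $r$ in (5). Constants may now depend on the problem and on $\beta$.

**Lemma 3.2** *Suppose that Assumption 3.1 and (5) hold. If $\rho(1)\ge1$, the method fails at $x^*$.*

*Proof* Fix $s\in(1,r)$. We first show that $\rho(s)>1$. Let $v\ge0$ be a Perron eigenvector of $T_1$. If $v_i>0$, the variable $j\mapsto|\beta_{ij}|v_j$ has $\nu$-mean $\rho(1)v_i\ge v_i$, while its value at $j=i$ is less than $v_i$. So it is not constant, and Jensen's inequality gives $\sum_j\nu_j|\beta_{ij}|^sv_j^s>v_i^s$. As this holds for every $i$ with $v_i>0$, we have $\rho(s)>1$.

Next we find sequences of indices that expand $d$. For a closed walk $j_0,j_1,\dots,j_m=j_0$, call $\prod_{t=1}^m|\beta_{j_{t-1}j_t}|$ its *multiplier* and $\prod_{t=1}^m\nu_{j_t}$ its *probability*. The trace of $T_s^m$ is the sum, over closed walks, of the probability times the $s$th power of the multiplier.

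The multiplier takes at most $(m+1)^{M^2}$ values, and $\limsup_m({\rm tr}\,T_s^m)^{1/m}=\rho(s)>1$. Hence, for some $m$ and $i$, there is a family $\mathcal W$ of closed walks of length $m$ from $i$, with a common multiplier $2\Lambda$ and total probability $P_{\mathcal W}$, such that
$$P_{\mathcal W}\Lambda^s>1.$$
In particular, $\Lambda>1$. By (19), there is a constant $\Theta$ with the following property for all small $\omega$. If $\|d\|\ge\Theta$ at the start of a walk in $\mathcal W$ and the iterates remain in $D$, then the walk multiplies $\|d\|$ by at least $\Lambda$.

We must also be able to reach the level $\Theta$. In the limit recursion, repeating the index $j$ drives $d$ to $\bar d_j=-z_j/(1-\beta_{jj})\ne0$. Fix a walk in $\mathcal W$, and let $d^0,\dots,d^m=d^0$ be its unique periodic orbit. If $d^t=\bar d_{j_t}$ for all $t$, then
$$\beta_{j_{t-1}j_t}\bar d_{j_{t-1}}=\bar d_{j_t}+z_{j_t}=\beta_{j_tj_t}\bar d_{j_t}.$$
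Multiplying the norms over $t$ would give $2\Lambda=\prod_t|\beta_{j_tj_t}|<1$. So $d^t\ne\bar d_{j_t}$ for some $t$.

Now draw $j_t$ enough times to bring $d$ close to $\bar d_{j_t}$, and then go round the walk repeatedly. Each circuit multiplies the distance from the periodic orbit by $2\Lambda$. This gives one finite sequence of indices, leading from $i$ to $i$, that takes every $d$ with $\|d\|\le\Theta$ to a vector of norm at least $2\Theta$ in the limit recursion. For small $\omega$, the true recursion reaches norm at least $\Theta$ unless it leaves $D$. Fix $D$ accordingly.

Suppose that the stepsizes are at least $\eta/4$, and consider the following trial. Draw $i$, follow the sequence just constructed if $\|d\|<\Theta$, and then follow $\lceil\log(C/\eta)/\log\Lambda\rceil$ walks from $\mathcal W$. The trial takes $O(\log(1/\eta))$ iterations and has probability at least $c\eta^s$. For large $C$, it either leaves $D$ on the way or produces a step longer than the diameter of $D$.

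By repeating the trial, we see that every number greater than $s$ is an escape exponent of $D$. If $\alpha_k\to0$, Lemma 2.5, whose proof uses only (14), gives the result. Otherwise the trial can be repeated indefinitely with a fixed $\eta$. ∎

**Theorem 3.3** *Suppose that Assumption 3.1(1) holds and that the stepsizes are nonincreasing and satisfy (5). Then the PRP and PRP+ methods fail at $x^*$.*

*Proof* Both formulae satisfy Assumption 3.1(2). Since $\sum_i\nu_iz_i=0$,
$$\sum_i\nu_i\|z_i\|^2|\beta_{ij}|\ge\sum_i\nu_i\,z_j^{\rm T}(z_j-z_i)=\|z_j\|^2.$$
Thus the positive row vector $v$ with entries $\nu_i\|z_i\|^2$ satisfies $vT_1\ge v$. Hence $\rho(1)\ge1$, and Lemma 3.2 applies. ∎

A natural response is to reduce $\beta_k$ until $\rho(1)<1$. The direction then has a finite mean at $x^*$, but this mean need not be zero.

**Lemma 3.4** *Suppose that Assumption 3.1 holds, that $\rho(1)<1$ and that $\sum\alpha_k=\infty$. Let $h$ be the unique solution of*
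$$h_i=1+\sum_j\nu_j\beta_{ij}h_j,\qquad i=1,\dots,M, \tag{20}$$
*and put $\mu=\sum_j\nu_jh_jz_j$. If $\mu\ne0$, the method fails at $x^*$.*

*Proof* Fix $K$ and condition on $\mathcal F_K$. Let $I_k$ be the indicator of $\{x_K,\dots,x_k\in D\}$, which is $\mathcal F_{k-1}$-measurable, and let $P_\infty=\lim_kEI_k$. We show that $P_\infty=0$ if $\omega$ is below a threshold independent of $K$ and of the history.

Choose $s>1$ with $\rho(s)<1$. The positive vector $v=\sum_{l\ge0}T_s^l\mathbf 1$ satisfies $T_sv=v-\mathbf 1$. Hence, for small $\omega$, (19) shows that $Y_k=E[I_kv_{i_k}\|d_k\|^s]$ satisfies
$$Y_k\le\theta Y_{k-1}+C\,EI_k,$$
where $\theta<1$ and $C$ do not depend on $\omega$. So $Y_k$ is bounded, and
$$\limsup_kE[I_k(1+\|d_k\|)]\le CP_\infty,\qquad E[(I_k-I_{k+1})\|d_k\|]\to0. \tag{21}$$
The second relation follows from Hölder's inequality, since $E[I_k-I_{k+1}]\to0$.

Put $\chi_k=(h_{i_k}-1)d_k$. If $k>K$ and $I_k=1$, relations (19) and (20) give
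$$\big\|E[d_k+\chi_k\mid\mathcal F_{k-1}]-\chi_{k-1}+\mu\big\|\le C\omega(1+\|d_{k-1}\|).$$
Multiply by $I_k$ and take expectations. With $X_k=E[I_k\chi_k]$, (21) yields
$$\limsup_k\big\|E[I_{k+1}d_k]+X_k-X_{k-1}+P_\infty\mu\big\|\le C\omega P_\infty. \tag{22}$$

The partial sums of $\sum_k\alpha_kI_{k+1}d_k$ are bounded by the diameter of $D$. Those of $\sum_k\alpha_k(X_k-X_{k-1})$ are also bounded, by summation by parts, because $X_k$ is bounded and $\alpha_k$ is nonincreasing. Averaging the vectors in (22) with the nonsummable weights $\alpha_k$ therefore gives $\|\mu\|P_\infty\le C\omega P_\infty$. For small $\omega$ this forces $P_\infty=0$. ∎

In the linear conjugate gradient method, successive gradients are orthogonal and $\beta(z',z)=\|z'\|^2/\|z\|^2$. The next theorem shows that a formula of our class cannot retain any dependence on this ratio and still converge on all least-squares problems.

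**Theorem 3.5** *Let $\beta$ satisfy Assumption 3.1(2), and let $\beta(\lambda Oz',\lambda Oz)=\beta(z',z)$ for all $\lambda>0$ and all orthogonal matrices $O$. Suppose that $\beta$ is not constant on orthogonal pairs. Then there is a problem*
$$f(x)=\sum_{i=1}^M\nu_if_i(x),\qquad f_i(x)=\tfrac12\|x+z_i\|^2,\qquad M\le4,$$
*on which the method fails at the minimizer, for every starting point and all nonincreasing stepsizes satisfying (5).*

*Proof* Let $e_1,e_2$ be orthonormal. By invariance, there are $t_1,t_2>0$ with $\beta(e_1,t_1e_2)\ne\beta(e_1,-t_2e_2)$. Take
$$z_1=e_1,\qquad z_2=-e_1,\qquad z_3=t_1e_2,\qquad z_4=-t_2e_2,$$
$$\nu_1=\nu_2=\frac{1-\epsilon}2,\qquad \nu_3=\frac{\epsilon t_2}{t_1+t_2},\qquad \nu_4=\frac{\epsilon t_1}{t_1+t_2}.$$
The minimizer is $x^*=0$. For $\epsilon=0$ the problem has two terms. If $\rho(1)\ge1$ for this two-term problem, Lemma 3.2 finishes the proof.

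Otherwise the $4\times4$ matrix $T_1$ has spectral radius less than one at $\epsilon=0$, where its last two columns vanish. The same is then true for small $\epsilon>0$, and the solution of (20) is continuous in $\epsilon$. At $\epsilon=0$, invariance gives
$$h_1=h_2=\Big(1-\frac{\beta_{11}+\beta_{12}}2\Big)^{-1}\ne0,\qquad h_j=1+h_1\beta(e_1,z_j)\quad(j=3,4).$$
The last equality uses the reflection that reverses $e_1$ and fixes $e_2$. Thus $h_3\ne h_4$ for small $\epsilon>0$, and
$$e_2^{\rm T}\mu=\frac{\epsilon t_1t_2}{t_1+t_2}(h_3-h_4)\ne0.$$
Lemma 3.4 now applies. ∎

Theorem 3.5 covers PRP, PRP+ and the hybrid formulae of Hu and Storey [10] and of Gilbert and Nocedal [4]. It also covers each of them after multiplication by any positive constant or clipping at any positive level. In particular, a bound such as $0\le\beta_k\le1/2$ does not ensure convergence when $\beta_k$ is computed from the samples. The hypothesis on orthogonal pairs cannot be dropped, since $\beta\equiv0$ is the Robbins–Monro method.

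## 4. An example

Let $e$ be a unit vector, and sample the two functions $\frac12\|x\pm e\|^2$ with equal probabilities. We compute the PRP direction with the iterate held at $x=te$, $t\ne\pm1$, where the samples are $(t\pm1)e$.

A repeated sign gives $\beta_k=0$. A change of sign gives $2(t+1)/(t-1)^2$ or $-2(t-1)/(t+1)^2$. The corresponding matrix $T_1$ has spectral radius $|t^2-1|^{-1/2}$, which is less than one exactly when $|t|>\sqrt2$.

For $|t|>\sqrt2$, the limiting conditional means of $d_k$, given the current sign, are $-(t\pm1)^2e/t$. Therefore
$$\lim_{k\to\infty}\nabla f(x)^{\rm T}Ed_k=-(t^2+1)=-E\|G_1\|^2,$$
in agreement with the identity (12).

At the minimizer $t=0$, each change of sign gives $\beta_k=2$. After a repetition followed by $j$ consecutive changes of sign,
$$\|d_k\|=\frac{2^{j+1}+(-1)^j}{3}.$$
This event has probability $2^{-j-1}$. The length of the direction thus behaves like the payoff of the St Petersburg game and has infinite limiting mean, although every sample has norm one. For $j=11$ the length is $1365$, and this occurs once in $4096$ iterations on average. With the stepsize $10^{-3}$, such a direction would move the iterate by more than one unit.

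## 5. Discussion

The deterministic analysis in [2] uses the fact that a short step makes $G_k-G_{k-1}$, and hence $\beta_k$, small. With independent samples, this difference does not shrink with the step. Theorems 2.7 and 3.3 show that, under their assumptions, small stepsizes cannot compensate. Theorem 3.5 shows that shrinking the formula can at best exchange instability for bias on some problems. For the direct use of these methods in stochastic approximation, the answer to the question in [2] is therefore negative.

The situation changes if each sample can be evaluated at two points, as in the stochastic quasi-Newton method of [22]. Suppose that each $\nabla f_i$ is $L$-Lipschitz, that $\alpha_k\le1/(4L)$, and that $G_k-G_{k-1}$ in (4) is replaced by $\nabla f_{i_k}(x_k)-\nabla f_{i_k}(x_{k-1})$. The induction of [2] then works along every sample path. If $\|d_{k-1}\|\le2\|G_{k-1}\|$, then
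$$\|d_k+G_k\|\le4L\alpha_{k-1}\|G_k\|\le\|G_k\|.$$
The directions of this method stay under control, but they differ from the Robbins–Monro directions only by a relative amount of order $\alpha_{k-1}$.

Our results do not cover scheduled restarts, growing batches, variance reduction or adaptive stepsizes. They also leave out the unmodified Fletcher–Reeves formula, for which $\beta(z,z)=1$. The constants depend on the dimension, and $\epsilon_0$ in Theorem 2.7 may be very small when $n$ is large.

Two questions remain open. The first concerns $\alpha_k=\eta/k$. For these stepsizes we have proved nonconvergence of PRP under Assumption 2.1, but neither unboundedness nor the result for finite sums. The second concerns convergence in probability, since our theorems describe sample paths. Lemma 2.2 suggests that, until they escape, the iterates gather near the boundary of the region where $b_l(x)\to0$. We have not proved this.

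## References

[1] S. Adya, V. Palakkode, and O. Tuzel, *Nonlinear conjugate gradients for scaling synchronous distributed DNN training*, arXiv:1812.02886, 2018.

[2] Y.H. Dai, *Convergence of conjugate gradient methods with constant stepsizes*, Optim. Methods Softw. 26 (2011), pp. 895–909.

[3] Y.H. Dai and Y. Yuan, *A nonlinear conjugate gradient method with a strong global convergence property*, SIAM J. Optim. 10 (1999), pp. 177–182.

[4] J.C. Gilbert and J. Nocedal, *Global convergence properties of conjugate gradient methods for optimization*, SIAM J. Optim. 2 (1992), pp. 21–42.

[5] C.M. Goldie, *Implicit renewal theory and tails of solutions of random equations*, Ann. Appl. Probab. 1 (1991), pp. 126–166.

[6] L. Grippo and S. Lucidi, *A globally convergent version of the Polak–Ribière conjugate gradient method*, Math. Program. 78 (1997), pp. 375–391.

[7] M. Gürbüzbalaban, U. Şimşekli, and L. Zhu, *The heavy-tail phenomenon in SGD*, Proceedings of ICML, 2021.

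[8] M.R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards 49 (1952), pp. 409–436.

[9] L. Hodgkinson and M.W. Mahoney, *Multiplicative noise and heavy tails in stochastic optimization*, Proceedings of ICML, 2021.

[10] Y.F. Hu and C. Storey, *Global convergence result for conjugate gradient methods*, J. Optim. Theory Appl. 71 (1991), pp. 399–405.

[11] X.B. Jin, X.Y. Zhang, K. Huang, and G.G. Geng, *Stochastic conjugate gradient algorithm with variance reduction*, arXiv:1710.09979, 2017.

[12] H. Kesten, *Random difference equations and renewal theory for products of random matrices*, Acta Math. 131 (1973), pp. 207–248.

[13] H.J. Kushner and G.G. Yin, *Stochastic Approximation Algorithms and Applications*, Springer, New York, 1997.

[14] H. Naganuma and H. Iiduka, *Conjugate gradient method for generative adversarial networks*, Proceedings of AISTATS, 2023.

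[15] H.H. Nguyen, Q.D.T. Nguyen, D.A. Nguyen, and S.T. Maguluri, *Almost sure convergence of stochastic approximation: an interplay of noise and step size*, arXiv:2602.10580, 2026.

[16] E. Polak and G. Ribière, *Note sur la convergence de méthodes de directions conjuguées*, Rev. Française Informat. Recherche Opérationnelle 3(16) (1969), pp. 35–43.

[17] B.T. Polyak, *The conjugate gradient method in extremal problems*, USSR Comput. Math. Math. Phys. 9 (1969), pp. 94–112.

[18] B.T. Polyak and A.B. Juditsky, *Acceleration of stochastic approximation by averaging*, SIAM J. Control Optim. 30 (1992), pp. 838–855.

[19] M.J.D. Powell, *Nonconvex minimization calculations and the conjugate gradient method*, Lecture Notes in Mathematics 1066, Springer, Berlin, 1984, pp. 122–141.

[20] H. Robbins and S. Monro, *A stochastic approximation method*, Ann. Math. Statist. 22 (1951), pp. 400–407.

[21] N.N. Schraudolph and T. Graepel, *Combining conjugate direction methods with stochastic approximation of gradients*, Proceedings of AISTATS, 2003.

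[22] N.N. Schraudolph, J. Yu, and S. Günter, *A stochastic quasi-Newton method for online convex optimization*, Proceedings of AISTATS, 2007.

[23] B. Wang and Q. Ye, *Stochastic gradient descent with nonlinear conjugate gradient-style adaptive momentum*, arXiv:2012.02188, 2020.
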